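# Posterior Sampling on Graphs with Known Rewards: Optimal Leading-Order Regret and the Price of Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Directed Acyclic Markov Decision Process (DAMDP), the nodes of a layered graph draw their states from shared transition tables. We determine how the graph affects the worst-case cost of learning finite tables when the graph and the rewards are known. Suppose that the graph has $n$ nodes, depth $H$ and width $w$, and that the tables have $D$ entries over $X$ atomic states.

For every graph and prior, exact posterior sampling has Bayesian regret $O(H\sqrt{DK}+HD\log^3K\log(nK))$ over $K$ episodes. The leading term contains no logarithm and depends on the graph only through the range $H$ of the return. On some graphs it is optimal up to a universal constant.

The size of the graph nevertheless has a price. Fix $X$, a sufficiently large $D$ and $\epsilon<1/3$, and let $w$ lie between a universal constant and $H$. The worst-case number of episodes needed for average regret $\epsilon H$ is then

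$$\tilde\Theta\big(\min\{X^w,\log H\}\big)+\Theta(\log^*H),$$

where $\log^*$ is the iterated logarithm and $\tilde\Theta$ hides logarithms of its argument. Posterior sampling attains this rate.

## 1 Introduction

Large controlled systems are often built from many copies of a small component, such as the turbines of a wind farm or the junctions of a flow network. Robert, Faisal and Pike-Burke (2025) introduced DAMDPs to model such systems. A layered graph records which components interact, and nodes of the same kind share a transition table. Unlike in a factored MDP, the wiring may change from layer to layer.

Their posterior sampling algorithm, PSGRL, avoids a regret exponential in the width of the graph. The transition term of their bound is

$$\tilde O\Big(H\sum_i\sqrt{(XY)^{d_i}\,m^i_\tau\,XK}\Big),\tag{1}$$

where $Y$ bounds the number of atomic actions and table $i$ is shared by $m_\tau^i$ nodes of in-degree $d_i$. This grows polynomially with the graph even when the number of unknown parameters is fixed. Is a large system really harder to learn than a small one made of the same parts?

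For the length of a time-homogeneous MDP, this is the question of Jiang & Agarwal (2018). There the answer is no: the sample complexity can be bounded independently of the horizon (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). On graphs the answer has two parts. Size disappears from the long-run rate, but it controls how long the learner must wait before performing well.

**Contribution:** We assume a known graph, known rewards, finite alphabets, and exact sampling and planning. We prove the following.

- PSGRL has leading regret $O(H\sqrt{DK})$ for every graph and prior (Theorem 3.1). This removes the factors $m^i_\tau$ and every logarithm from the leading term of (1). A worst-case lower bound matches it up to a constant (Theorem 3.2).
- At fixed table size and accuracy, we determine the worst-case learning time jointly in the width and the depth, up to logarithms of $\min\{X^w,\log H\}$ (Corollary 4.4). PSGRL attains it.

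The second result has two consequences. Horizon-free learning is impossible even at constant width, where the exact order is $\log^*H$. On sufficiently deep graphs, a single unknown probability can force a learning time exponential in the width.

## 2 Background

### 2.1 Directed Acyclic Markov Decision Processes

We use the model of Robert et al. (2025). A layered directed acyclic graph has $n$ nodes, $H$ layers and at most $w$ nodes per layer. Each node has an atomic state in a set of size $X\ge2$, and a finite atomic action set.

At step $t$ the agent observes the *full state* of layer $t$ and chooses an action at each of its nodes. It receives the sum of their atomic rewards, which lies in $[0,1]$ for every full state and action. The nodes of layer $t+1$ then draw their states independently. Nodes whose lists of parents have the same action sets form a *class* and share a table. The table is indexed by the *context*, which lists the parents' states and actions.

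A *row* $c$ is a class together with a context. Each initial distribution also counts as a row. An *entry* is a pair $e=(c,x)$, and a *model* $p$ assigns it the probability $p(e)=p(x\mid c)$. We write $D$ for the number of entries. With a single root,

$$D\le X+X\sum_i(XY)^{d_i}.$$

The graph, action sets and rewards form the known *structure* $\mathcal G$.

### 2.2 Learning in a DAMDP

Let $V^p_\mu\in[0,H]$ be the value of policy $\mu$ in model $p$. Let $\mu^p$ be an optimal deterministic Markov policy, chosen by a fixed measurable rule. If the true model is $p^*$ and the learner plays $\mu_k$ in episode $k$, then

$$Regret(K)=\sum_{k=1}^K\big(V^{p^*}_{\mu^{p^*}}-V^{p^*}_{\mu_k}\big).$$

The Bayesian regret is its expectation when $p^*$ is drawn from a prior. The minimax regret $\mathfrak R(\mathcal G,K)$ is the least worst-case expected regret of any learner, with history-dependent policies allowed.

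There are finitely many deterministic learners for $K$ episodes. By the minimax theorem, a Bayesian regret bound that holds for every prior therefore also bounds $\mathfrak R$.

**Definition 2.1** (Learning time). $T_\epsilon(\mathcal G)$ is the least $K\geq1$ with $\mathfrak R(\mathcal G,K)\le\epsilon HK$.

Throughout, $C$ denotes a universal constant that may change between occurrences. The quantity $\log^*x$ is the number of times the logarithm must be applied to $x$ to obtain a value at most one.

## 3 Regret of Posterior Sampling on Graphs

### 3.1 The algorithm

We analyse PSGRL without modification. Before episode $k$ it draws $p_k$ from the posterior and computes $\mu_k=\mu^{p_k}$ by dynamic programming. It follows this policy for the whole episode. The prior is the law of $p^*$ and may correlate the entries arbitrarily.

### 3.2 Upper bound on the Bayesian regret

Let $\sigma^2$ be the prior mean of the variance of the return of $\mu^p$ in $p$. We always have $\sigma\le H/2$.

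**Theorem 3.1.** *For every structure, every prior and every $K\ge3$, PSGRL satisfies*

$$\mathbb E[Regret(K)]\le C\sigma\sqrt{DK}+CHD\log^3K\,\log(nK).$$

In particular, the regret is at most $CH\sqrt{DK}$ once $K\ge D\log^8(nD)$. The proof is in Appendix B. Section B.5 gives the extra term incurred when the rewards are unknown.

### 3.3 A matching lower bound

**Theorem 3.2.** *Let $2\le Y\le X$ and $d\ge2$. There is a structure with $X$ atomic states, at most $Y$ actions per node, in-degree at most $d$, $D=\Theta(X(XY)^d)$ and $n\le D^C$, such that for every $K$,*

$$\mathfrak R(\mathcal G,K)\ge C^{-1}H\min\{K,\sqrt{DK}\}.$$

The proof is in Appendix E. Over general graphs, the right measure of complexity is thus the number of entries, and it cannot be replaced by the number of rows.

### 3.4 Efficiency gains via shared samples

A row used $\nu$ times per episode magnifies an estimation error by about $\sqrt\nu$, because its draws affect the return through martingale increments. It also supplies $\nu$ samples per episode, which reduce the error by the same factor. The two effects cancel if the learner samples the row as often as the optimal policy uses it.

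Posterior sampling does this on average, and the posterior mean of the usage is a martingale. We exploit this with an estimator that weights each episode by the inverse of that mean. It exists only in the analysis. The confidence radius serves only to compare trajectories between models, so its logarithms stay out of the leading term.

## 4 The Price of Width and Depth

We now ask how much of the additive dependence on $\log n$ is necessary.

### 4.1 Upper bound on the learning time

**Theorem 4.1.** *For every structure, prior and $\epsilon\in(0,1)$, PSGRL has Bayesian regret at most $\epsilon HK$ whenever*

$$K\ge(2D/\epsilon)^C\big(w^4X^w+\log^*H\big).$$

The proof, in Appendix D, rests on the following inequality. Its right-hand side does not depend on the length of the martingale.

**Lemma 4.2.** *Let $(M_t)$ be a finite $[0,1]$-valued martingale in which each $M_t$ takes at most $S$ values. For $\delta\in(0,1]$,*

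$$1+\sum_t\mathbb E\big(|M_t-M_{t-1}|-\delta\big)_+\le\big(42(S+\log(1/\delta))\big)^S.$$

We prove the lemma in Appendix C.

### 4.2 Lower bound on the learning time

Put $m=\min\{X^w,\log H\}$.

**Theorem 4.3.** *There are universal constants $w_0,C_0$ and, for each $X\ge2$, a constant $b>0$ with the following property. For $H\ge w\ge w_0$, there is a structure of depth $H$ and width at most $w$ with $D\le C_0X^3$, and a prior on it, under which every learner has Bayesian regret at least $HK/3$ for all*

$$K\le b\big(m/\log^2m+\log^*H\big).$$

*Each node has at most two parents and two actions, and the prior has a single unknown real parameter.*

The proof is in Appendix E.

**Corollary 4.4.** *Fix $X\ge2$, $D_0\ge C_0X^3$ and $\epsilon\in(0,1/3)$. For $H\ge w\ge w_0$, let $T(w,H)$ be the largest learning time of a structure with $X$ atomic states, at most $D_0$ entries, depth $H$ and width at most $w$. With positive constants $b,b'$ depending only on $X,D_0,\epsilon$,*

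$$b\big(m/\log^2m+\log^*H\big)\le T(w,H)\le b'\big(m\log^4m+\log^*H\big).$$

*Proof.* The lower bound is Theorem 4.3. For the upper bound, use Theorem 4.1 if $m=X^w$, and Theorem 3.1 with $n\le H^2$ if $m=\log H$. $\square$

Taking $w$ near $\log_X\log H$ shows that no bound of the form $\mathrm{poly}(D,w)(\log H)^{0.99}$ holds for all DAMDPs.

### 4.3 Where the two terms come from

A graph can withhold samples. It can test the agent's current estimate, and allow more draws only if the estimate passes. With $S=X^w$ full states and changing wiring, it can run nearly efficient tests down to precision $2^{-\Omega(S)}$. The learner then gains only a few digits per episode.

At much finer precisions, Lemma 4.2 forces the tests to be very wasteful. The learner sees every draw, so its sample counts then grow like a tower of exponentials. This produces the term $\log^*H$.

## 5 Related work

**Factored and graph-structured MDPs.** The closest result is bound (1) of Robert et al. (2025). Osband & Van Roy (2014), Tian et al. (2020) and Chen et al. (2021) treat fixed wiring with a separate table for each factor.

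**Posterior sampling.** We start from the regret identity of Osband et al. (2013). Logarithm-free Bayesian bounds are known for bandits (Bubeck & Liu, 2013; Lattimore & Szepesvári, 2019). Goo & Hong (2026) prove leading-order optimality up to logarithms for time-inhomogeneous tabular MDPs under arbitrary priors. Applied to the full MDP, their bound is exponential in $w$.

**Dependence on the horizon.** Our use of the total variance follows Azar et al. (2017). Wang et al. (2025) obtain variance-dependent bounds for optimistic learning of general model classes, with logarithms multiplying the leading term.

For time-homogeneous MDPs with returns in $[0,1]$, Zhou et al. (2026) prove regret $\tilde O(\sqrt{SAK}+S^8A^3)$, independent of $H$. At fixed width this covers wiring that repeats in every layer. Theorem 4.3 therefore separates DAMDPs from factored MDPs statistically. Their analysis bounds the total deviation of optimal values using monotonicity in time, which fails for changing wiring. Chen (2026) shows that a logarithm-free $\sqrt{SAK}$ rate is impossible. This is consistent with Theorem 3.1, which counts entries rather than rows.

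**Finite-memory testing.** Lemma 4.2 adapts the restriction and collision method for the coin problem (Brody & Verbin, 2010; Steinberger, 2013) to arbitrary transition probabilities and unbounded length. Our constant-memory test is a run test in the manner of Cover (1969). Nearly sample-optimal testing needs polynomially many states when every step consumes a sample (see Braverman et al., 2021). Our second test avoids this by declining to draw. Theorem 3.2 uses the standard hypercube method, as do Wan et al. (2024) for exogenous MDPs.

## 6 Conclusion

With a known graph and known rewards, the worst-case long-run regret of a DAMDP is set by the size of its tables and the range of its return. The shape of the graph sets the learning time. Unmodified posterior sampling attains both rates.

These results are statistical: exact planning may still take time exponential in $w$. The lower bounds concern worst-case graphs, and particular layouts can be easier. We have not optimised the polynomial in $D/\epsilon$ in Theorem 4.1, and Corollary 4.4 leaves a gap polylogarithmic in $m$.

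## References

- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- M. Braverman, S. Garg, O. Zamir. Tight space complexity of the coin problem. FOCS, 2021.
- J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.
- S. Bubeck, C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. NeurIPS, 2013.
- X. Chen, J. Hu, L. Li, L. Wang. Efficient reinforcement learning in factored MDPs with application to constrained RL. ICLR, 2021.
- Y. Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.
- T. M. Cover. Hypothesis testing with finite statistics. Ann. Math. Statist., 1969.
- A. M. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
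- N. Jiang, A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. COLT, 2018.
- T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
- Y. Li, R. Wang, L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.
- I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.
- I. Osband, B. Van Roy. Near-optimal reinforcement learning in factored MDPs. NeurIPS, 2014.
- A. Robert, A. A. Faisal, C. Pike-Burke. Posterior sampling for reinforcement learning on graphs. TMLR, 2025.
- J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC, 2013.
- Y. Tian, J. Qian, S. Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. NeurIPS, 2020.
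- J. Wan, S. R. Sinclair, D. Shah, M. J. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.
- Z. Wang, D. Zhou, J. C. S. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. ICLR, 2025.
- Z. Zhang, X. Ji, S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.
- R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## A Notation and confidence sets

Let $\mathcal F_k$ be the history before episode $k$, including earlier posterior samples and any auxiliary independent coins. Write $\mathbb E_k$ for expectation given $\mathcal F_k$. Let $N_k(c)$ and $N_k(e)$ count the earlier draws from row $c$ and the earlier occurrences of entry $e$. Put $n_k(\cdot)=N_{k+1}(\cdot)-N_k(\cdot)$.

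Given $\mathcal F_k$, the models $p_k$ and $p^*$ are independent and identically distributed. Hence

$$\mathbb E[Regret(K)]=\sum_k\mathbb E\big[V^{p_k}_{\mu_k}-V^{p^*}_{\mu_k}\big].\tag{2}$$

For $\delta\in(0,1)$, put $\beta_\delta(N)=C\log(2D\log(N+3)/\delta)$ and

$$\Theta_k=\Big\{p:\ \big|\sqrt{N_k(c)p(e)}-\sqrt{N_k(e)}\big|^2\le\beta_\delta(N_k(e))\ \text{ for all }e=(c,x)\Big\}.$$

**Lemma A.1.** *For $C$ large enough, $\mathbb P(p^*\notin\Theta_k)\le\delta$.*

*Proof.* Condition on $p^*$, and read the draws of each row from an i.i.d. sequence. Fix $e$ with $p^*(e)>0$, since the other entries are trivial. After $s$ draws from its row, let $a^2$ be its number of occurrences and let $b^2=sp^*(e)$.

Put $y_i=\log(4D(i+1)^2/\delta)$. By the maximal Bernstein inequality, with probability at least $1-2\exp(-y_i)$,

$$|a^2-b^2|\le\sqrt{2^{i+1}y_i}+y_i\quad\text{whenever }b^2\le2^i.$$

With probability at least $1-\delta$ this holds for all entries and all $i\ge0$. Take the least admissible $i$ and write $y=y_i$. Then $|a^2-b^2|\le2b\sqrt y+3y$, which implies $|a-b|\le4\sqrt y$. Also $y\le C\log(2D\log(b^2+3)/\delta)$.

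If $b\le2a$, the claim follows. Otherwise $b\le8\sqrt y$, and the last inequality forces $y\le C\log(2D/\delta)$. $\square$

We will use the following consequence. If $p,p'\in\Theta_k$ and $\sqrt{\beta_\delta(N_k(e))/N_k(e)}\le u\le1/20$, then $p'(e)/p(e)$ and its inverse are at most $(1+u)^2/(1-u)^2$. Thus

$$|p'(e)/p(e)-1|\le5u,\qquad|\log(p'(e)/p(e))|\le5u.\tag{3}$$

## B Proof of Theorem 3.1

We may assume $K\ge\max\{D,\log n\}$, since otherwise the bound $HK$ suffices. Take $\delta=K^{-2}$ and set

$$\beta=\beta_\delta(nK),\quad q=\lceil4\log K\rceil,\quad\eta=\exp(-q),\quad\lambda=100q^2\beta,\quad\gamma=2X\lambda.$$

Then $\beta\le C\log K$ and $\lambda\le C\log^3K$.

Order the nodes $v=1,\dots,n$ layer by layer. The *configuration* $\omega$ before node $v$ consists of the previous full state and the states already drawn in the current layer. Under a Markov policy it determines the row $c_v$, and the configurations form a Markov chain. Write $e_v$ for the entry drawn at $v$.

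### B.1 Comparing killed runs

Fix an episode $j$ and abbreviate $N=N_j$ and $\Theta=\Theta_j$. Call $e$ *rare* if $N(e)<\lambda$, and *frequent* otherwise. Let $h_c=\min\{1,\gamma/N(c)\}$, with $h_c=1$ if $N(c)=0$.

After each draw, we *kill* the run if the entry is rare, and otherwise with probability $h_{c_v}$. A node is *alive* if the run was not killed before it. Killing is bookkeeping and does not affect the episode.

Let $p,p'\in\Theta$. For frequent $e=(c,x)$, put $\hat p(e)=N(e)/N(c)$ and $\rho_e=p'(e)/p(e)-1$. The definition of $\Theta$ and (3) give

$$\tfrac12\hat p(e)\le p(e)\le2\hat p(e),\qquad|\rho_e|\le\frac1{2q},\qquad p(e)\rho_e^2\le\frac{50\beta}{N(c)}\le h_c.\tag{4}$$

For rare $e$ with $N(c)>0$,

$$p(e)\le\frac{2\lambda}{N(c)},\qquad|p(e)-p'(e)|\le\frac{4\sqrt{2\beta\lambda}}{N(c)}\le\frac{\lambda}{qN(c)}.\tag{5}$$

So a draw from row $c$ kills the run with probability between $h_c$ and $2h_c$.

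**Lemma B.1.** *Fix a Markov policy, $p,p'\in\Theta$, and costs $\phi_v(\omega)\ge0$ charged at alive nodes. Suppose that the expected remaining cost under $p$ is at most $B$ from every node and configuration. Then the expected total costs satisfy*

$$\mathrm{Cost}(p')\le6\big(\mathrm{Cost}(p)+\eta B\big).$$

*Proof.* Scale so that $B=1$. Put $\tilde p(e)=(1-h_c)p(e)$ for frequent $e$. We claim that, summing over the frequent entries of any row,

$$\sum_e\tilde p(e)(1+\rho_e)^q\le1.\tag{6}$$

This is trivial if $h_c=1$. Otherwise use $(1+\rho)^q\le1+q\rho+q^2\rho^2$ and the identity

$$\sum_{\text{frequent}}p(e)\rho_e=\sum_{\text{rare}}(p(e)-p'(e)).$$

By (4) and (5), the sum in (6) is at most $(1-h_c)(1+X\lambda/N(c))\le1$.

Let $W_v$ and $W'_v$ be the expected remaining costs under $p$ and $p'$. We show $W'_v\le2W_v^{1-1/q}$ by backward induction. Hölder's inequality and (6) give

$$W'_v\le\phi_v+2\sum_e\tilde p(e)(1+\rho_e)W_{v+1}^{1-1/q}\le\phi_v+2(W_v-\phi_v)^{1-1/q}\le2W_v^{1-1/q}.$$

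The last step holds because $y^{1-1/q}$ has derivative at least $1/2$ on $(0,1]$. Considering $y\ge\eta$ and $y<\eta$ separately shows that $2y^{1-1/q}\le6(y+\eta)$. $\square$

Let $\nu_c(p,p')$ be the expected number of alive draws from row $c$ when $\mu^p$ runs in $p'$. Put $\kappa(p,p')=\sum_ch_c\nu_c(p,p')$. The cost $h_{c_v}$ has expected remaining total at most one from any start. Lemma B.1 therefore gives, for $p,p',p''\in\Theta$,

$$h_c\nu_c(p,p')\le6\big(h_c\nu_c(p,p'')+\eta\big),\qquad\kappa(p,p')\le6\big(\kappa(p,p'')+\eta\big).\tag{7}$$

### B.2 The value difference

Run $\mu=\mu^p$. Let $M_v\in[0,H]$ be the reward collected through node $v$ plus the remaining value under $p$. The increment $\Delta_v=M_v-M_{v-1}$ is a function $\Delta_v(\omega,x)$ of the configuration and the outcome, and it has conditional mean zero under $p$. Define

$$a_e(p)=\mathbb E_p\sum_v\mathbb 1\{e_v=e\}\Delta_v^2.$$

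Then $\sum_e\mathbb Ea_e(p^*)=\sigma^2$. For frequent $e$, put $\theta_e(p)=(p(e)-\hat p(e))/\sqrt{\hat p(e)}$. On $\Theta$ we have $\theta_e^2\le5\beta/N(c)\le h_c$.

**Lemma B.2.** *For $p,p'\in\Theta$ and $\mu=\mu^p$,*

$$V_\mu^p-V_\mu^{p'}\le9\sum_{e=(c,x)\text{ frequent}}\sqrt{a_e(p)\nu_c(p,p)}\,|\theta_e(p)-\theta_e(p')|+CH\big(\kappa(p,p)+D\eta\big).$$

*Proof.* The left side equals $-\mathbb E_{p'}\sum_v\Delta_v$. The increments after the kill sum to at most $H$ in absolute value, so they contribute at most $2H\kappa(p,p')$. At an alive node, the conditional mean of $\Delta_v$ under $p'$ is

$$\sum_x(p'-p)(x\mid c_v)\,\Delta_v(\omega,x).$$

The rare entries contribute at most $2Hh_{c_v}$ to this sum in absolute value, by (5) if $h_{c_v}<1$ and trivially otherwise. Their total is at most $2H\kappa(p,p')$.

For frequent $e=(c,x)$, take the cost $\phi_v(\omega)=\mathbb 1\{c_v=c\}|p'(e)-p(e)||\Delta_v(\omega,x)|$. By Cauchy–Schwarz,

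$$\mathrm{Cost}(p)=|\rho_e|\,\mathbb E_p\sum_{v\text{ alive}}\mathbb 1\{e_v=e\}|\Delta_v|\le|\rho_e|\sqrt{p(e)\nu_c(p,p)a_e(p)}.$$

From any start, the same argument bounds the remaining cost by $|\rho_e|H\sqrt{p(e)/h_c}\le H$. Now apply Lemma B.1, the inequality $|\rho_e|\sqrt{p(e)}\le\sqrt2|\theta_e(p)-\theta_e(p')|$, and (7). $\square$

### B.3 Posterior contraction without logarithms

Keep the killing rule of episode $j$ throughout the *block* of episodes $j\le k<\min\{2j,K+1\}$. Fix a frequent entry $e=(c,x)$, and write $h=h_c$, $\theta=\theta_e$ and $\nu(p)=\nu_c(p,p)$. Define

$$\langle g\rangle_k=\mathbb E_k[\mathbb 1_\Theta(p^*)g(p^*)],\qquad\bar\nu_k=\langle\nu\rangle_k,$$

$$\Psi_k^2=\mathbb E_k\big[\mathbb 1_\Theta(p_k)\mathbb 1_\Theta(p^*)\,\nu(p_k)(\theta(p_k)-\theta(p^*))^2\big].$$

Within the block, $\bar\nu_k$ is a martingale. Since $\nu\le1/h$, we have $\Psi_k\le2$.

**Lemma B.3.** *For $i\le k$ in the block, $\mathbb E_i\Psi_k\le C/\sqrt{k-i+1}$.*

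*Proof.* **An estimator.** Set $z_i=0$ and $s_k=2/(k-i+2)$. In episode $k$, call a node *counted* if $p_k\in\Theta$, the node is alive, and its row is $c$. Let $\xi_v=(\mathbb 1\{e_v=e\}-\hat p(e))/\sqrt{\hat p(e)}$.

If $h\bar\nu_k<12\eta$, set $z_{k+1}=z_k$. Otherwise let $z_{k+1}$ be the projection onto $[-\sqrt h,\sqrt h]$ of

$$z_k+\frac{6s_k}{\bar\nu_k}\Sigma,\qquad\Sigma=\sum_{v\text{ counted}}(\xi_v-z_k).$$

Condition on $\mathcal F_k$ and on the value of $p^*\in\Theta$. Put $r=\theta(p^*)-z_k$, so that $r^2\le4h$. We claim that, with $C_1=5040$ and $\bar\nu_k>0$,

$$\mathbb E\big[(\theta(p^*)-z_{k+1})^2\mid\mathcal F_k,p^*\big]\le(1-s_k)r^2+C_1s_k^2/\bar\nu_k.\tag{8}$$

If $h\bar\nu_k<12\eta$, this follows from $r^2\le48\eta/\bar\nu_k$ and $s_k\ge\eta$.

Otherwise let $I$ be the number of counted nodes and $y$ its conditional mean. Integrating (7) over $p_k$ gives $\bar\nu_k/12\le y\le7\bar\nu_k$. From any counted node, the expected number of counted nodes remaining, itself included, is at most $1/h$. Hence $\mathbb EI^2\le2y/h$.

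Whether a node is counted is known before its draw. At a counted node, $\xi_v$ has conditional mean $\theta(p^*)$ and variance at most two. Therefore

$$\mathbb E\Sigma=yr,\qquad\mathbb E\Sigma^2\le2r^2\,\mathbb EI^2+4y\le20y.$$

Expanding the square proves (8), since projection can only reduce the error.

**Two averages of its error.** Let $k=i+t$ with $t\ge1$. Assume $\bar\nu_i>0$, as otherwise $\Psi_k=0$. Any nonnegative sequence satisfying

$$x_{u+1}\le\Big(1-\frac2{u+2}\Big)x_u+\frac{4B}{(u+2)^2}\qquad(u\ge0)$$

has $x_t\le4B/(t+1)$, by induction. Multiplying (8) by $\mathbb 1_\Theta(p^*)\nu(p^*)$ and averaging thus gives

$$\mathbb E_i\langle\nu(\theta-z_k)^2\rangle_k\le4C_1/(t+1).\tag{9}$$

Let $E_k$ be the event that $\bar\nu_u\ge\bar\nu_i/4$ for all $i\le u<k$. We have $E_{k+1}\subseteq E_k$ and $E_{k+1}\in\mathcal F_k$. Multiplying (8) instead by $\bar\nu_i\mathbb 1_\Theta(p^*)\mathbb 1_{E_{k+1}}$ gives

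$$\bar\nu_i\,\mathbb E_i\big[\mathbb 1_{E_k}\langle(\theta-z_k)^2\rangle_k\big]\le16C_1/(t+1).\tag{10}$$

**A contraction.** For every real $z$, Minkowski's inequality gives

$$\Psi_k\le\sqrt{\langle\nu(\theta-z)^2\rangle_k}+\sqrt{\bar\nu_k\langle(\theta-z)^2\rangle_k}.\tag{11}$$

On $E_k$ take $z=z_k$. By Cauchy–Schwarz, (9) and (10),

$$\mathbb E_i[\Psi_k\mathbb 1_{E_k}]\le6\sqrt{C_1/(t+1)}.$$

On the complement take the minimiser $z^\circ$ of $\Phi_i=\min_z\langle\nu(\theta-z)^2\rangle_i$. This is the $\nu$-weighted mean of $\theta$, so Jensen's inequality gives $\bar\nu_i\langle(\theta-z^\circ)^2\rangle_i\le\Psi_i^2$. Optional stopping gives $\mathbb E_i[\bar\nu_k\mathbb 1_{E_k^c}]\le\bar\nu_i/4$. Applying Cauchy–Schwarz to (11) and adding the two cases,

$$\mathbb E_i\Psi_{i+t}\le6\sqrt{C_1/(t+1)}+\sqrt{\Phi_i}+\tfrac12\Psi_i.\tag{12}$$

By (9) and $\Phi_i\le1$, we also have $\mathbb E_i\Phi_{i+t}\le4C_1/(t+1)$ for all $t\ge0$.

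We now prove $\mathbb E_i\Psi_{i+t}\le40\sqrt{C_1/(t+1)}$ by induction on $t$. It holds for $t=0$. For $t\ge1$, apply (12) from time $i+\lfloor t/2\rfloor$ and take $\mathbb E_i$. Both $\lfloor t/2\rfloor+1$ and $\lceil t/2\rceil+1$ are at least $(t+1)/2$. The resulting coefficient is $\sqrt2(6+2+20)<40$. $\square$

### B.4 Upper bounding the regret

Use the blocks with $j=1,2,4,\dots$. In (2), the events on which $p_k$ or $p^*$ lies outside $\Theta_j$ contribute at most $2H$ in total. On the remaining events apply Lemma B.2.

**The leading term.** Fix a block and a frequent entry, and put $\bar a_k=\mathbb E_ka_e(p^*)$. By Cauchy–Schwarz, the entry contributes at most $9\,\mathbb E\sum_k\sqrt{\bar a_k}\,\Psi_k$.

Let $A_k=\max_{j\le i\le k}\sqrt{\bar a_i}$ and $A_{j-1}=0$. The maximal inequality gives $\mathbb P(A_k>y)\le\mathbb Ea_e/y^2$, and hence $\mathbb EA_k\le2\sqrt{\mathbb Ea_e}$. We sum by parts, as in Garsia (1973), and use Lemma B.3:

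$$\mathbb E\sum_kA_k\Psi_k=\mathbb E\sum_i(A_i-A_{i-1})\sum_{k\ge i}\mathbb E_i\Psi_k\le C\sqrt{j\,\mathbb Ea_e}.$$

Summing over blocks and entries gives $C\sqrt K\sum_e\sqrt{\mathbb Ea_e}\le C\sigma\sqrt{DK}$.

**The additive term.** Let $\chi_k(p)$ be the probability that the run of $\mu^p$ in $p$ is killed under the rule built from $N_k$. It is nonincreasing in $k$, and $\kappa(p,p)\le\chi_j(p)$. Each episode $k$ belongs to a block with $j\ge\lceil k/2\rceil$. The terms $\kappa(p_k,p_k)$ therefore have expected sum at most $2\sum_k\mathbb E\chi_k(p^*)$.

Apply (7) with the rule built from $N_k$. This gives

$$\mathbb E\chi_k(p^*)=\mathbb E\chi_k(p_k)\le CK^{-2}+12\,\mathbb E\kappa(p_k,p^*)\le CK^{-2}+12\sum_c\mathbb E\min\{1,h_cn_k(c)\}.$$

When $N_k(c)\ge1$, we have $\min\{1,h_cn_k(c)\}\le2\gamma\log(N_{k+1}(c)/N_k(c))$. The sum over episodes is thus at most $1+2\gamma\log(nK)$ for each of the $D/X$ rows. The additive term is at most $CHD\lambda\log(nK)$, which proves the theorem. $\square$

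### B.5 Unknown rewards

Suppose, as in Robert et al. (2025), that the mean atomic rewards are unknown and observed with independent 1-sub-Gaussian noise. Let $m_r^j$ nodes have the $j$th action set, of size $Y_j$, and put $Z=\sum_jXY_j$.

In (2), change the transitions first and the rewards second. The argument above bounds the first difference. It allows $\mu^p$ and $\Delta_v$ to depend on the whole sampled model, and allows further observations in $\mathcal F_k$. Here $\sigma$ refers to the sum of the mean rewards along the trajectory.

For the second difference, the sampled and true rewards at a state-action pair seen $N$ times differ by at most $C\sqrt{\log(ZnK)/N}$, except with probability $2/K$. At most $CZ\log(nK)$ episodes more than double some pair's count, and each costs at most $H$. Over the other episodes, each pair satisfies $\sum_kn_k/\sqrt{N_k}\le3\sqrt{N_{K+1}}$. Theorem 3.1 therefore holds with the additional term

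$$C\sum_j\sqrt{XY_jm_r^jK\log(ZnK)}+CHZ\log(nK).$$

## C Proof of Lemma 4.2

Let $J_S(\delta)$ be the supremum of the sum in the lemma. Clearly $J_1=0$. We prove that, with $b=2+8\log(4/\delta)$,

$$J_S(\delta)\le2b\big(J_{S-1}(\delta/4)+2\big).\tag{13}$$

This gives $J_S(\delta)+2\le3b(J_{S-1}(\delta/4)+2)$. Every value of $b$ in the iteration is at most $14(S+\log(1/\delta))$, so the lemma follows.

**Random maps.** The sum depends only on the laws of consecutive pairs, so we may assume that $M_0,\dots,M_T$ is a Markov chain. Add unreachable states so that there are exactly $S$ at each time. Realise step $t$ by a random map $F_t$, with values independent across states and steps.

Let $\kappa_t$ be the probability that $F_t$ is not injective. If $F_t$ is injective, each of its values is determined by the others. So from any state, the most likely transition has probability at least $1-\kappa_t$.

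Write $\Delta_t=M_t-M_{t-1}$, and set

$$\chi_t=\mathrm{sgn}(\Delta_t)\mathbb 1\{|\Delta_t|>\delta\},\qquad\xi_t=\chi_t-\mathbb E[\chi_t\mid M_{t-1}],\qquad A=\sum_t\mathbb E|\chi_t|.$$

Then $|\xi_t|\le2$, $\mathbb E[|\xi_t|\mid M_{t-1}]\le4\kappa_t$ and $\sum_t\mathbb E|\xi_t|\le2A$. If $J$ denotes the sum to be bounded, then

$$J+\delta A=\sum_t\mathbb E[\chi_t\Delta_t]=\sum_t\mathbb E[\xi_tM_T].\tag{14}$$

**A random restriction.** Independently declare each step *hidden* or *revealed*, with equal probability. Let $\mathcal H$ contain these choices and the revealed maps. Call a revealed non-injective step a *cut*. List the cuts as $t_1<\dots<t_r$, and put $t_0=0$ and $t_{r+1}=T$. Define

$$M'_i=\mathbb E[M_T\mid\mathcal H,M_0,F_1,\dots,F_{t_i}],\qquad\Xi_i=\sum_{\text{hidden }t\in(t_{i-1},t_i]}\xi_t.$$

Given $\mathcal H$, the martingale $M'_i$ takes at most $S-1$ values for each $1\le i\le r$. Its first and last increments are at most one in absolute value. Its increments $\Delta'_i$ therefore satisfy

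$$\mathbb E\sum_i(|\Delta'_i|-\delta/4)_+\le J_{S-1}(\delta/4)+2.\tag{15}$$

The hidden $\xi_t$ remain martingale differences given $\mathcal H$. So (14) equals $2\,\mathbb E\sum_i\Xi_i\Delta'_i$. We use the pointwise bound

$$|\Xi_i\Delta'_i|\le b(|\Delta'_i|-\delta/4)_++\tfrac\delta4|\Xi_i|+(|\Xi_i|-b)_+,\tag{16}$$

and note that $\mathbb E\sum_i|\Xi_i|\le\mathbb E\sum_{t\text{ hidden}}|\xi_t|\le A$.

**The last term.** Let $U_t$ be the sum of $|\xi_u|$ over hidden steps after $t$ and before the next cut, or through time $T$ if no cut follows. In each interval, the hidden steps with $U_t\le b-2$ have total $|\xi_t|$ at most $b$. Hence

$$\sum_i(|\Xi_i|-b)_+\le\sum_{t\text{ hidden}}|\xi_t|\,\mathbb 1\{U_t>b-2\}.$$

Given all earlier steps, step $u$ is a cut with probability $\kappa_u/2$. The variable $I_u=|\xi_u|\mathbb 1\{u\text{ hidden}\}$ has conditional mean at most $2\kappa_u$ and vanishes at a cut. Thus

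$$\mathbb E\big[\exp(I_u/8)\mathbb 1\{u\text{ is not a cut}\}\mid\text{past}\big]\le1+\tfrac14\cdot2\kappa_u-\tfrac12\kappa_u=1.$$

By the maximal inequality for supermartingales, $U_t>b-2$ has probability at most $\exp(-(b-2)/8)=\delta/4$, given everything through step $t$. The last term of (16) therefore has expected sum at most $\delta A/4$.

Combining (14), (15) and (16) gives $J+\delta A\le2b(J_{S-1}(\delta/4)+2)+\delta A$. This proves (13). $\square$

## D Proof of Theorem 4.1

Let $S=X^w+1$ and $\eta=(\epsilon/(6D))^2$. Use the confidence sets with $\delta=\eta$. For a large universal $C$, put

$$a=\frac1{6S},\qquad\Lambda=(SD/\eta)^{CS},\qquad\lambda=400(wD/\eta)^2\beta_\eta(\Lambda)<\Lambda,$$

$$g(N)=\begin{cases}1&N<\lambda,\\ \lambda/N&\lambda\le N<\Lambda,\\ \exp(-N^a)&N\ge\Lambda.\end{cases}$$

Fix an episode $k$. Call $e$ *rare* if $N_k(e)<\lambda$, and write $g_e=g(N_k(e))$.

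### D.1 An insensitive chain

For a Markov policy $\mu$, a model $p\in\Theta_k$ and numbers $l_c\in[0,1]$, define the following chain on the full states and one dead state. In each layer, the nodes draw from their rows conditioned on the entry not being rare. The chain then survives with probability $\prod_v(1-l_{c_v})(1-g_{e_v})$. If a required row has only rare entries, it dies at once.

**Lemma D.1.** *Fix $\mu$, $l$ and a $[0,1]$-valued function of this chain's state at a fixed time. Its expectations under any $p,p'\in\Theta_k$ differ by at most $\eta$.*

*Proof.* Interpolate between the conditioned rows by distributions proportional to $p^{1-u}(p')^u$, for $u\in[0,1]$. Let $\Delta_t$ be the layer increments of the function's Doob martingale at parameter $u$. This martingale takes at most $S$ values at each time.

Differentiating the law of the trajectory shows that the derivative of the expectation is

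$$\sum_t\mathbb E\Big[\Delta_t\sum_{v\text{ drawn in layer }t}\log\frac{p'(e_v)}{p(e_v)}\Big].$$

The normalising terms vanish because $\Delta_t$ has conditional mean zero.

An entry $e$ appears at most $w$ times per layer, and in at most $1/g_e$ layers in expectation. Put $N=N_k(e)$. By (3), Cauchy–Schwarz and the definition of $J_S$, its contribution is at most

$$5w\sqrt{\beta_\eta(N)/N}\ \min\{g_e^{-1/2},\,J_S(g_e)+1\}$$

in absolute value.

For $\lambda\le N<\Lambda$, the first option bounds this by $\eta/D$. For $N\ge\Lambda$, we have $\beta_\eta(N)\le N^{1/3}$ and $N^a\ge S$. Lemma 4.2 then gives the bound $5w\,84^SN^{-1/6}\le\eta/D$. Sum over the entries and integrate over $u$. $\square$

### D.2 The regret of one episode

Let $F_\mu(p,l)$ be the probability that the chain dies. Let $l^p_c$ be the total probability of the rare entries of row $c$ under $p$.

The chain with $l=l^p$ is an ordinary episode in $p$ in which each occurrence of an entry $e$ is fatal with probability $g_e$. Consider the expected reward at any one layer, counting zero in the dead state. For this chain it lies below both that of the ordinary episode and that of the chain with $l=0$, in each case by at most $F_\mu(p,l^p)$. Applying Lemma D.1 with $l=0$ gives, for $p,p'\in\Theta_k$,

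$$V_\mu^p-V_\mu^{p'}\le H\big(F_\mu(p,l^p)+F_\mu(p',l^{p'})+\eta\big).\tag{17}$$

Let $\phi_c(p)=F_{\mu^p}(p,l^p_c\mathbf 1_c)$ on $\Theta_k$, and zero elsewhere, where $\mathbf 1_c$ is a coordinate vector. A union bound gives $F_{\mu^p}(p,l^p)\le\sum_c\phi_c(p)$ on $\Theta_k$. If $p,p'\in\Theta_k$ and $l^p_c\le l^{p'}_c$, then Lemma D.1 and monotonicity in $l$ give

$$\phi_c(p)\le F_{\mu^p}(p',l^{p'})+\eta.$$

Put $r_k=\mathbb E[\mathbb 1_{\Theta_k}(p^*)F_{\mu_k}(p^*,l^{p^*})]$. Since $p_k$ and $p^*$ are conditionally i.i.d.,

$$\tfrac12\big(\mathbb E\phi_c(p_k)\big)^2\le\mathbb E\big[\phi_c(p_k)\phi_c(p^*)\mathbb 1\{l_c^{p_k}\le l_c^{p^*}\}\big]\le r_k+\eta.$$

By (2), (17) and Lemma A.1, the expected regret of episode $k$ is at most

$$H\big(3\eta+r_k+D\sqrt{2(r_k+\eta)}\big).\tag{18}$$

### D.3 Summing over episodes

A union bound along the actual episode gives

$$r_k\le\sum_e\mathbb E\min\{1,g(N_k(e))\,n_k(e)\}.$$

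Fix $e$, and consider only the episodes with $n_k>0$. Their counts $N_k$ are distinct.

Those with $N_k<\lambda$ contribute at most $\lambda+1$. Those with $\lambda\le N_k<\Lambda$ each contribute at most $2\lambda\log(1+\min\{1,n_k/N_k\})$, for a total of at most $2\lambda\log(2\Lambda)$.

For $N\ge\Lambda$, the choice of $\Lambda$ ensures $\exp(N^a/2)\ge N^{12S}$. Among the episodes with $N_k\ge\Lambda$, those with $n_k\le\exp(N_k^a/2)$ therefore contribute at most $\sum_{N\ge\Lambda}N^{-2}\le1$.

Each remaining episode raises the count from $N$ to at least $\exp(N^a/2)$, and two of them raise it to at least $\exp(N)$. Such episodes require $N_k\le n$, so there are at most $2\log^*n+2$ of them. Since $n\le wH$,

$$\sum_kr_k\le CD(\lambda\log\Lambda+\log^*n)\le\eta\,(2D/\epsilon)^C\big(w^4X^w+\log^*H\big).$$

Under the hypothesis on $K$, the average of $r_k$ is thus at most $\eta$. By concavity, the average of (18) is at most $H(4\eta+2D\sqrt\eta)\le\epsilon H$. $\square$

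## E Proofs of the lower bounds

### E.1 Programs as graphs

Identify the atomic states with the integers modulo $X$. Let $\mathcal Y=\{0,\dots,Y-1\}$, with $2\le Y\le X$, and let $d\ge2$. A *program* is a fixed list of instructions acting on registers that hold atomic states. There are three kinds of instruction.

- A **gate** takes register values $a,b$. It writes $a+b$, $ab$, $\mathbb 1\{a=b\}$, $a$, or a uniform element of $\{0,\dots,a\}$.
- A **query** writes an action in $\mathcal Y$ chosen by the agent.
- A **roll** takes register values $b_1,\dots,b_d$ and actions $y_1,\dots,y_d$ chosen by the agent. It writes the actions and a draw from row $(b_i,y_i)_{i\le d}$ of an unknown table.

Gates suffice for constants, comparisons and Boolean logic. We make the rows with $b_1=0$ deterministic, so that a program can decline to draw an informative sample.

**Lemma E.1.** *Consider a program with $r$ registers and $T$ instructions, and let $H\ge C(dT+r)$. It can be realised by a DAMDP with depth $H$, width at most $r+Cd$, in-degree at most $d$ and $D\le CX(XY)^d$, with a unique root and leaf. The return is a fixed number at least $H/2$ if the program outputs one, and is zero otherwise.*

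*Proof.* We use $\mathcal Y$ and a constant number of distinct singleton action sets, which serve as labels. A node with one parent copies that parent's state. Each register is a path of such nodes starting at the root. Before an instruction, we make fresh copies of its arguments with the required action sets.

A gate node has two parents, and the label of the first names the operation. A node whose parents have action sets $(\{\mathrm{read}\},\mathcal Y)$ takes the second parent's action as its state. A node with $d$ parents, all with action set $\mathcal Y$, is a roll. These classes are distinct and have $O(X^3Y+X(XY)^d)$ entries in total.

Values that are no longer needed are absorbed by the gate $(a,b)\mapsto a$, so no extra leaves arise. The output is copied along a path through the remaining layers, of which there are at least $H/2$. These nodes have their own label, with reward $\mathbb 1\{x=1\}$. All other rewards are zero. $\square$

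In both lower bounds, the learner is told every table except the roll table.

### E.2 Proof of Theorem 3.2

Consider the pairs $(c,i)$ in which $c$ is a roll row with $b_1\ne0$ and $0\le i<\lfloor X/2\rfloor$. Their number is $J\ge X(XY)^d/6$. Draw $\xi$ uniformly from $\{\pm1\}^J$, put $\delta=\min\{1/2,\sqrt{J/(8K)}\}$, and set

$$p(2i+u\mid c)=\frac{1+(-1)^u\delta\xi_{c,i}}{2\lfloor X/2\rfloor},\qquad u\in\{0,1\}.$$

The program first queries a guess $\zeta\in\{\pm1\}^J$. It then selects a uniform row $c$ with $b_1\ne0$ and rolls once with the states of $c$. It outputs one if the agent plays the actions of $c$ and the outcome $2i+u$ satisfies $(-1)^u=\zeta_{c,i}$. Its size is polynomial in $J$.

If $\zeta$ differs from $\xi$ in a fraction $z$ of the coordinates, the success probability is at most $(1+\delta)/2-\delta z$. An informed agent attains $(1+\delta)/2$.

Each roll has KL divergence at most $\delta^2$ from the corresponding roll with $\delta=0$. The history therefore carries information at most $K\delta^2$ about $\xi$. The coordinates of $\xi$ are independent, so their individual informations also sum to at most $K\delta^2$. Pinsker's and Jensen's inequalities give, in every episode,

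$$\mathbb Ez\ge\tfrac12-\sqrt{K\delta^2/(2J)}\ge\tfrac14.$$

The regret is at least $HK\delta/8$, and $D\le CJ$. $\square$

### E.3 Two tests with little memory

Take $d=Y=2$, and let every roll with $b_1\ne0$ toss the same coin of unknown bias $\theta$.

At each step, an *automaton* decides from its state whether to toss this coin. It receives the result, if any, together with a fair bit and a bit from the agent, and then changes state. Its rules may depend on the step.

An automaton with $Q$ states and length $T$ is a program with $\log_XQ+C$ registers and at most $T(XQ)^C$ instructions. To apply a rule, the program goes through the possible states and inputs, compares each with the registers, and overwrites the registers at the first match. A constant number of scratch registers suffices.

**Lemma E.2.** *Let $0<\alpha\le1/100$, let $\delta\le1/16$ be a power of two, and let $a\in[1/4,3/4]$ be a multiple of $\delta/2$. There are automata that ignore the agent and, with probability at least $1-\alpha$, answer "low" if $\theta\le a$ and "high" if $\theta\ge a+\delta/2$. They can be chosen to have either*

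*(a) at most $C$ states and length at most $\exp(C\log(1/\alpha)/\delta)$, or*

*(b) at most $C\rho$ states and length at most $\exp(C\rho\log\rho)$, where $\rho=\log(1/(\alpha\delta))$, with at most $C\delta^{-2}\log^2(1/\alpha)$ expected tosses for every $\theta$.*

*Proof.* (a) Let $k$ be the least integer with $(1+\delta/2)^k\ge2/\alpha^2$. Toss $B=\lfloor\alpha a^{-k}\rfloor$ groups of $k$ coins, and answer "high" if some group is all heads.

If $\theta\le a$, this has probability at most $\alpha$. If $\theta\ge a+\delta/2$, then $B\theta^k\ge1/\alpha$, so the error probability is at most $\exp(-1/\alpha)\le\alpha$. The length is at most $k4^k$.

(b) Put $z=a+\delta/4$. With constant memory, we can generate a coin of bias $1-z$ by comparing $\log_2(4/\delta)$ fair bits with its binary digits. Choosing fairly between this coin and the unknown one gives a $\pm1$ step with mean $\theta-z$.

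Let $R=2^r$ be the least power of two that is at least $(2/\delta)\log(2/\alpha)$. Consider the walk from zero, stopped at $\pm R$. By the gambler's ruin formulas, its expected duration is at most $R^2$. Under either hypothesis it exits on the wrong side with probability at most $\exp(-R\delta/2)\le\alpha/2$.

We simulate this walk using a fixed schedule, defined recursively.

- $W_0(y)$ takes one step if the walk is at $y$, and otherwise tosses nothing.
- $W_i(y)$ repeats $q$ times the sequence $W_{i-1}(y)$, $W_{i-1}(y-2^{i-1})$, $W_{i-1}(y+2^{i-1})$. If the walk is then strictly between $y-2^i$ and $y+2^i$, the automaton enters an error state.

Run $W_r(0)$. By induction, when $W_i(y)$ starts, $y$ is the only possible position in $(y-2^i,y+2^i)$. Between its subcalls, the only possible positions in the closed interval are the five points $y+j2^{i-1}$ with $|j|\le2$.

At any step, therefore, at most $5r+5$ positions are possible. The schedule determines this list, so the automaton needs to store only an index into it.

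Each repetition in $W_i(y)$ makes at least one move of size $2^{i-1}$ while the walk remains inside. From $y$, two such moves exit with probability $\pi^2+(1-\pi)^2\ge1/2$, where $\pi$ is the probability of an upward move. A call that starts with the walk at $y$ thus produces an error at its own level with probability at most $2^{-\lfloor q/2\rfloor}$.

At each level, the expected number of such calls is at most $R^2$. The total error probability is at most $rR^22^{-\lfloor q/2\rfloor}$, which is below $\alpha/2$ for some $q\le C\rho$. Since $r\le C\rho$, the length is at most $C\rho(3q)^r\le\exp(C\rho\log\rho)$. $\square$

### E.4 Proof of Theorem 4.3

**The prior.** Let $L\ge12$ and $\alpha=1/(200L)$. Choose one of the two kinds of test. Let $s(\delta)\ge\delta^{-2}$ be its bound from Lemma E.2 on the expected number of tosses.

Set $\delta_1=1/16$, and let $\delta_{\ell+1}$ be the largest power of two not exceeding $\alpha/\sqrt{s(\delta_\ell)}$. Draw $\xi$ uniformly from $\{\pm1\}^L$, and put

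$$\theta_\ell(\xi)=\tfrac12+\sum_{i\le\ell}\delta_i\xi_i,\qquad\theta=\theta_L(\xi).$$

Then $|\theta-\theta_\ell(\xi)|\le2\delta_{\ell+1}\le\delta_\ell/2$. Distinct prefixes of length $\ell$ give values of $\theta_\ell$ that differ by at least $\delta_\ell$.

**The automaton.** It has $L$ successive levels. Level $\ell$ has one time window for each $\zeta\in\{\pm1\}^\ell$. At the start of a window the agent may select it, provided that it has passed all earlier levels and has made no selection at this level.

In a selected window, the automaton runs two tests with precision $\delta_\ell$. The level is passed if the test at $\theta_\ell(\zeta)-\delta_\ell$ answers "high" and the test at $\theta_\ell(\zeta)+\delta_\ell/2$ answers "low". Nothing is tossed in an unselected window. The output is one if all levels are passed.

The guess is encoded by the time, so the automaton needs only a constant number of states beyond those of the tests. An informed agent succeeds with probability at least $1-2L\alpha=0.99$.

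**The learner.** Let $K\le L/12$. Consider a modified process in which the tosses at level $\ell$ have bias $\theta_\ell(\xi)$. Each such toss has KL divergence at most $22\delta_{\ell+1}^2$ from a true toss. The divergence over $K$ episodes is at most

$$44K\sum_\ell s(\delta_\ell)\delta_{\ell+1}^2\le44KL\alpha^2<10^{-4}.$$

The two processes are therefore within $0.01$ in total variation.

In the modified process, everything observed up to the first selection at level $\ell$ is independent of $\xi_\ell$. That selection is wrong with probability at least $1/2$, so the first attempt at the level fails with probability at least $(1-\alpha)/2\ge1/3$.

Each episode contains at most one failed attempt. The expected number of levels ever attempted is thus at most $3K$, and all $L$ are attempted with probability at most $1/4$. In the true process, each episode therefore succeeds with probability at most $0.26$. By Lemma E.1, the regret is at least

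$$\tfrac12HK(0.99-0.26)\ge HK/3.$$

**The size.** With test (a), the width is a universal constant. The numbers $y_\ell=L/\delta_\ell$ satisfy $y_{\ell+1}\le\exp(Cy_\ell)$, and the automaton has length at most $\exp(Cy_L)$. The construction therefore fits in depth $H$ whenever $12\le L\le b_1\log^*H$, where $b_1>0$ depends only on $X$.

With test (b), we have $\delta_{\ell+1}\ge\delta_\ell/L^C$, so $\rho\le CL\log L$ at every level. The automaton has at most $CL\log L$ states and length at most $\exp(CL\log^2L)$. It fits in width $w$ and depth $H$ whenever $12\le L\le b_2m/\log^2m$, where $b_2>0$ depends only on $X$.

Choose the construction that allows the larger $L$. If neither allows $L\ge12$, a sufficiently small $b$ makes the range of $K$ in the theorem empty. $\square$
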